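# Is Multi-Consensus Necessary for Decentralized Acceleration with Non-Convex Local Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the decentralized minimization of a strongly convex average of possibly non-convex local functions. The Mudag algorithm of Ye, Luo, Zhou and Zhang solves this problem with $O(\sqrt{\kappa_g}\log(1/\epsilon))$ gradients, where $\kappa_g$ is the global condition number. It uses logarithmically many gossip rounds per gradient. We ask how much acceleration survives when that number is held fixed, and we answer this for all linear methods with constant coefficients and one gradient per iteration. If each agent stores $n\ge3$ vectors, the best possible iteration complexity is
$$\Theta\Big(\kappa_g^{\frac12+\frac1{2\max\{3,\,n-1\}}}\log\frac1\epsilon\Big).$$
Thus no fixed $n$ gives the exponent $1/2$, which is attainable for strongly convex local functions. Even with arbitrarily large memory and messages, no accelerated method of this form communicates less than Mudag, up to a constant. In particular, the factor $\log\kappa_g$ that Mudag's authors suspected to be slack in their proof is necessary for their algorithm.

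**Keywords:** decentralized optimization, multi-consensus, acceleration, sum of non-convex functions, lower bounds

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x),$$
where agent $i$ can evaluate only $\nabla f_i$, and the agents gossip over a network with spectral gap at least $\gamma$. The average $f$ is $L$-smooth and $\mu$-strongly convex. Each $\nabla f_i$ is $M$-Lipschitz, but $f_i$ need not be convex. We write $\kappa_g=L/\mu$.

Ye et al. (2023) showed that their algorithm Mudag needs $O(\sqrt{\kappa_g}\log(1/\epsilon))$ gradients and
$$O\Big(\sqrt{\frac{\kappa_g}{\gamma}}\,\log\frac{M\kappa_g}{L}\,\log\frac1\epsilon\Big) \tag{1}$$
communication rounds. The middle logarithm comes from multi-consensus, which is the repetition of gossip between two gradient evaluations. They conjectured that $\log\kappa_g$ may be removable, and attributed it to a loose inequality.

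When the local functions are strongly convex, multi-consensus is not needed for acceleration: a short recursion with constant coefficients and one gossip round per gradient suffices. It is natural to ask whether this remains true under the weaker assumptions of Mudag. We answer this question for *stationary methods* (Definition 1), a class that contains Mudag, EXTRA, NIDS and accelerated gradient tracking. Our contributions are as follows.

1. We determine the optimal exponent of $\kappa_g$ when the number of gossip rounds per gradient is fixed. For $n=3,4,5,6,\dots$ stored vectors it is $\frac23,\frac23,\frac58,\frac35,\dots$. A new algorithm, Lodag, attains these exponents with one gossip round per gradient.
2. We prove that (1), including its whole logarithm, is optimal among accelerated stationary methods, whatever their memory and message size.
3. We determine the rate of Mudag as a function of its consensus accuracy $\rho$. Full acceleration holds exactly when $\rho=O\big((L/M)^2\kappa_g^{-1/2}\big)$. The known sufficient condition was $\rho=O\big((L/M)^4\kappa_g^{-3}\big)$.

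## 2. Related Work

We begin with strongly convex local functions, whose condition number is denoted by $\kappa_\ell$. Scaman et al. (2017) established the basic lower bounds. Qu and Li (2020) obtained the exponent $5/7$ without multi-consensus. Kovalev et al. (2020), Song et al. (2021) and Li and Lin (2024) obtained the exponent $1/2$. The method Acc-GT of Li and Lin is stationary and uses one gossip round per gradient.

For non-convex local functions, Sun et al. (2022) proved linear convergence without acceleration. The accelerated methods of Ye et al. (2023) and Cao et al. (2025) use inner loops. Kovalev et al. (2026) showed that the factor $\log(M/L)$ in (1) is necessary. Yarmoshik and Klimenko (2026) extended this to time-varying networks and listed the factor $\log\kappa_g$ as open. These two lower bounds cover more algorithms than ours, but they give no extra factor when $M=O(L)$. Table 1 compares the results in that regime.

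| Method | Local functions | Gossip rounds per gradient | Iterations |
|---|---|---|---|
| Acc-DNGD (Qu and Li, 2020) | strongly convex | $1$ | $O(\kappa_\ell^{5/7})$ |
| Acc-GT (Li and Lin, 2024) | strongly convex | $1$ | $O(\kappa_\ell^{1/2})$ |
| Mudag (Ye et al., 2023) | non-convex | $O(\log\kappa_g)$ | $O(\kappa_g^{1/2})$ |
| Mudag (Theorem 5) | non-convex | $O(1)$ | $\Theta(\kappa_g^{2/3})$ |
| **Lodag**, $n\ge4$ (Theorem 4) | non-convex | $1$ | $O(\kappa_g^{n/(2n-2)})$ |
| **Stationary lower bound**, $n\ge4$ (Theorem 2) | non-convex | $O(1)$ | $\Omega(\kappa_g^{n/(2n-2)})$ |

*Table 1: Complexities for fixed $\gamma$, $M/L$ and $n$, omitting $\log(1/\epsilon)$.*

Several of our tools come from control theory. The transfer-function model of decentralized algorithms and its conditions at $z=1$ are due to Sundararajan et al. (2019) and Van Scoy and Lessard (2022). The conformal map behind Lemma 10 is from the gain-margin theory of Tannenbaum (1980), which Ugrinovskii et al. (2023) and Wu et al. (2024) applied to optimization. Lemma 12 is a two-frequency phase limitation in the spirit of Jönsson and Laiou (1996). We realize it with a squared distance function, as Goujaud et al. (2023) did for heavy-ball cycles.

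Our upper bounds combine the multipliers of Zames and Falb (1968), in their exponentially weighted form (Boczar et al., 2015; Lessard et al., 2016), with a small-gain argument as in Nedić et al. (2017). The main new ingredient is Lemma 11, which turns disagreement between agents into divergence.

## 3. Preliminaries

The rows of $\mathbf y\in\mathbb R^{m\times d}$ are the local variables, and $\bar y$ is their average. The $i$-th row of $\nabla F(\mathbf y)$ is the gradient of $f_i$ at the $i$-th row of $\mathbf y$. We set
$$\kappa_g=\frac L\mu,\qquad \hat\kappa_g=\frac M\mu,\qquad \Gamma=\Big(\frac ML\Big)^2\sqrt{\kappa_g},\qquad J=[0,1-\gamma].$$
We assume $L\le M$, $\kappa_g\ge200$ and $0<\gamma\le1/2$. Note that $\hat\kappa_g=M\kappa_g/L$ and $\hat\kappa_g^{1/2}\le\Gamma\le\hat\kappa_g^2$.

A problem is *admissible* if its functions are as in Section 1 and its gossip matrix $W$ is symmetric, satisfies $W\mathbf 1=\mathbf 1$, and has all other eigenvalues in $J$.

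**Definition 1.** A *stationary method* with $n$ registers and $K$ rounds is a recursion
$$\xi_0=0,\qquad \mathbf y_t=C\xi_t,\qquad \xi_{t+1}=A(W)\xi_t+B(W)\nabla F(\mathbf y_t),$$
where $\xi_t$ is a list of $n$ matrices in $\mathbb R^{m\times d}$. The entries of $A(w)\in\mathbb R^{n\times n}$ and $B(w)\in\mathbb R^{n\times1}$ are polynomials of degree at most $K$, and $C\in\mathbb R^{1\times n}$ satisfies $CB(1)\ne0$. The coefficients may depend arbitrarily on $\mu,L,M,\gamma$.

The method has *time constant* $T\ge1$ if, on every admissible problem,
$$\limsup_{t\to\infty}\|\mathbf y_t-\mathbf 1x^*\|^{1/t}\le e^{-1/T}.$$

The condition $CB(1)\neq0$ says that the newest gradient has some effect, however small, on the next average iterate. As $\epsilon\to0$, the method uses $O(T\log(1/\epsilon))$ gradients and $O(KT\log(1/\epsilon))$ communication rounds. All our results concern this asymptotic rate.

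For $\lambda>0$ we define the transfer function
$$H_\lambda(w,z)=C\big(zI-A(w)-\lambda B(w)C\big)^{-1}B(w)=\sum_{s\ge1}h_s(w)z^{-s}.$$
Each $h_s$ is a polynomial of degree at most $Ks$. With the input $\mathbf u_t=\nabla F(\mathbf y_t)-\lambda\mathbf y_t$, the method reads
$$\mathbf y_t=\sum_{s=1}^t h_s(W)\,\mathbf u_{t-s}. \tag{2}$$

## 4. Acceleration with and without Multi-Consensus

### 4.1 Algorithms and Main Ideas

Let $p$ be a polynomial of degree at most $K$ with $p(1)=1$, such as the one computed by the FastMix routine of Ye et al. (2023). Put $P=p(W)$ and $\rho=\max_J|p|$. All variables and gradients with a negative time index are zero.

**Algorithm 1 (Mudag; Ye et al., 2023).** Given $\eta>0$ and $b\in[0,1)$, start from $\mathbf x_0=\mathbf y_0=0$ and iterate
$$\begin{aligned}
\mathbf x_{t+1}&=P\big(\mathbf y_t+\mathbf x_t-\mathbf y_{t-1}-\eta(\nabla F(\mathbf y_t)-\nabla F(\mathbf y_{t-1}))\big),\\
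\mathbf y_{t+1}&=\mathbf x_{t+1}+b(\mathbf x_{t+1}-\mathbf x_t).
\end{aligned}$$
This is a stationary method with the three registers $\mathbf x_t$, $\mathbf y_t$ and $\mathbf y_{t-1}-\eta\nabla F(\mathbf y_{t-1})$.

Informally, the obstacle to acceleration is the following. When the average iterate moves at speed $v$, the agents disagree by about $\rho\eta Mv$. This perturbs the average gradient by up to $\rho\eta M^2v$. Non-convex local terms that cancel in $f$ can align this perturbation with the motion, so that it overcomes the weak damping of an accelerated method.

Multi-consensus avoids this by making $\rho$ small. Our algorithm instead passes the tracked gradient through $n-3$ low-pass filters and mixes at every stage. It uses the Chebyshev polynomial $\mathcal T_K$ and the parameters
$$p(w)=\frac{1+\mathcal T_K\big(\frac{2w}{1-\gamma}-1\big)}{1+\mathcal T_K\big(\frac{1+\gamma}{1-\gamma}\big)},\qquad \delta=\frac{K^2\gamma}{1+K^2\gamma},\qquad \tau=\frac1{8n},$$
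$$\omega=\tau\delta\,\Gamma^{-\frac1{n-1}},\qquad \beta=1-\frac{\omega}{\sqrt{\kappa_g}},\qquad \vartheta=\frac{\omega}{\omega+\tau}.$$
Since $\mathcal T_K(1+x)\ge1+K^2x$ for $x\ge0$, we have $0\le p\le1-\delta$ on $J$. For $K=1$ we have $P=W$. We also define
$$\Xi(x)=\frac{x\,(1+2\sigma)}{\sigma^2(1+\tau\sigma)^{n-3}}\quad\text{with}\quad\sigma=\frac{1-x}{\omega}. \tag{3}$$

**Algorithm 2 (Lodag).** Start from $\mathbf y_0=0$ and iterate
$$\begin{aligned}
\mathbf u_t&=\nabla F(\mathbf y_t)-\mu\mathbf y_t,\qquad \mathbf s^0_t=P\mathbf s^0_{t-1}+\mathbf u_t-\mathbf u_{t-1},\\
\mathbf s^j_t&=(1-\vartheta)\beta P\mathbf s^j_{t-1}+\vartheta\,\mathbf s^{j-1}_t\qquad(j=1,\dots,n-3),\\
\mathbf v_t&=\beta P\mathbf v_{t-1}+\omega\,\mathbf s^{n-3}_t,\qquad \mathbf x_t=\beta P\mathbf x_{t-1}+\omega\mathbf v_t,\\
\mathbf y_{t+1}&=-\frac{\beta}{\mu\,\Xi(\beta)}\,(P\mathbf x_t+2P\mathbf v_t).
\end{aligned}$$
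This is a stationary method with the $n$ registers $P\mathbf s^0_t-\mathbf u_t$, $P\mathbf s^1_t,\dots,P\mathbf s^{n-3}_t$, $P\mathbf v_t$ and $P\mathbf x_t$. They are mixed in parallel during the same $K$ rounds.

### 4.2 Main Results

**Theorem 2.** Fix $n\ge3$, $K\ge1$, $\gamma$ and $M/L$. As $\kappa_g\to\infty$, the infimum of the time constants of stationary methods with $n$ registers and $K$ rounds is
$$\Theta(\kappa_g^{e_n}),\qquad e_n=\frac12+\frac1{2\max\{3,n-1\}}.$$

**Theorem 3.** There is an absolute constant $c>0$ such that every stationary method with any number of registers, $K$ rounds and time constant $T\le c\hat\kappa_g$ satisfies
$$KT\ge\frac1{15}\sqrt{\frac{\kappa_g}{\gamma}}\,\log\frac{cM^2}{L\mu T}.$$

**Theorem 4.** For all $n\ge3$ and $K\ge1$, Lodag has time constant
$$T=16n\Big(1+\frac1{K^2\gamma}\Big)\Gamma^{\frac1{n-1}}\sqrt{\kappa_g}.$$

**Theorem 5.** Let $\rho\le1/10$ and $1/\alpha=\max\{\sqrt{\kappa_g},\,15\rho^{1/3}\hat\kappa_g^{2/3}\}$. Mudag with $\eta=\alpha^2/\mu$ and $b=\frac{1-\alpha}{1+\alpha}$ has time constant $2/\alpha$. For any choice of $\eta$ and $b$, every time constant of Mudag is $\Omega(1/\alpha)$.

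**Remark 6.** Suppose $T=O(\hat\kappa_g^{a})$ for a fixed $a<1$. Theorem 3 then gives $KT=\Omega\big(\sqrt{\kappa_g/\gamma}\,\log(M\kappa_g/L)\big)$ as $\hat\kappa_g\to\infty$, which matches (1). Lodag also attains (1), with $K=\lceil\gamma^{-1/2}\rceil$ and $n=\lceil\log\Gamma\rceil+2$, at the price of a logarithmic factor in gradients and message size.

**Remark 7.** By Theorem 5, Mudag can be tuned to $T=O(\sqrt{\kappa_g})$ if and only if $\rho=O(1/\Gamma)$.

**Remark 8.** The lower bounds do not cover time-varying coefficients, several gradients per iteration, or coefficients adapted to the full spectrum of $W$. They therefore do not decide whether $\log\kappa_g$ is necessary for every algorithm. They do cover methods that know $\lambda_2(W)$ exactly: in the proofs, duplicate each agent and replace $W_w$ by $W_w\otimes W_{1-\gamma}$.

## 5. Convergence Analysis

In this section we derive necessary conditions for fast convergence and use them to prove the lower bounds. The lemmas are proved in Appendix B and the upper bounds in Appendix C.

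Fix a stationary method with time constant $T$, and put $r=e^{-1/T}$. We only need two agents, labeled $\pm$, with
$$W_w=\frac12\begin{pmatrix}1+w&1-w\\1-w&1+w\end{pmatrix},\qquad w\in J.$$
The vectors $(1,1)$ and $(1,-1)$ are eigenvectors with eigenvalues $1$ and $w$.

Let $c_t$ be the common iterate when $f_\pm(x)=\frac\lambda2(x-1)^2$. Then $c_0=0$, and for $t\ge1$ it is a polynomial in $\lambda$ with leading term $-(CB(1))^t\lambda^t$. Hence the numbers $1,c_0,c_1,\dots$ are pairwise distinct for all but countably many $\lambda$. We fix such a $\lambda\in(\mu,2\mu)$ and write
$$H=H_\lambda,\qquad \kappa=\kappa_g/2\ge100,\qquad R(z)=1-(\kappa-1)\lambda H(1,z).$$
Note that $\kappa\lambda<L$. The first two lemmas use only quadratic problems.

**Lemma 9.** For $w\in J\cup\{1\}$, the function $H(w,\cdot)$ has no pole in $|z|>r$. In that region $R$ takes no value in $(-\infty,0]$. Moreover, $R(1)=\kappa$, $R(\infty)=1$, and the rational function $R$ has degree at most $n-1$.

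**Lemma 10.** The following statements hold.

- (a) $T\ge\sqrt\kappa/3$.
- (b) $R(x')\ge\big(\frac{x-r}{x'-r}\big)^2R(x)$ for real $x'\ge x>r$.
- (c) If $Z>1$ and $|R-1|\le\varepsilon\le1/e$ on $|z|=Z/r$, then $T\log Z\ge\frac14\sqrt\kappa\log(1/\varepsilon)$.

The next lemma is where non-convexity enters. It says that a fast method must respond very weakly to differences between the local gradients. Since $h_s$ has bounded degree, the method must then respond slowly to their average as well.

**Lemma 11.** There are absolute constants $c_1,C_1>0$ such that the following holds when $T\le c_1\hat\kappa_g$. Put
$$S=\frac{C_1\mu T}{M^2},\qquad Z=\Big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\Big)^K.$$
Then $|H(w,z)|\le S$ for $w\in J$ and $|z|\ge1/r$. Furthermore, $|R(z)-1|\le LS$ for $|z|\ge Z/r$.

To obtain the exact exponent, we also use the absence of cycles on convex problems.

**Lemma 12.** Let $k\ge1$ be an integer. Suppose that $R(e^{i\theta})=-X-iX'$ and $R(e^{ik\theta})=Y+iY'$, with $X,X',Y'>0$ and $Y$ real. Then
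$$k\,\frac{X'}{X}\Big(3+\frac{|Y|}{Y'}\Big)>1.$$

**Proof of Theorem 3.** Take $c=\min\{c_1,1/(eC_1)\}$. Then $LS\le C_1T/\hat\kappa_g\le1/e$. Lemmas 11 and 10(c) give $T\log Z\ge\frac14\sqrt\kappa\log\frac1{LS}$. Since $\gamma\le1/2$, we have $\log Z=2K\operatorname{artanh}\sqrt\gamma\le\frac52K\sqrt\gamma$. The theorem follows. ∎

**Proof of the lower bound in Theorem 5.** By Lemma 10(a), it suffices to show $T=\Omega(\rho^{1/3}\hat\kappa_g^{2/3})$. We may assume $T\le c_1\hat\kappa_g$. With $p=p(w)$ and $Q(z)=1+b-b/z$, the transfer function of Mudag is
$$H_\lambda(w,z)=-\frac{\eta p\,(1-1/z)Q(z)}{z-p-p(1-\lambda\eta)(1-1/z)Q(z)}. \tag{4}$$
Thus $h_1=-(1+b)\eta p$. Lemma 11 and Cauchy's estimate give $\eta\rho\le S/r$.

For $w=1$, formula (4) has numerator $-\eta((1+b)z-b)$ and denominator $z^2-(1-\lambda\eta)((1+b)z-b)$. Each root of this denominator is either a pole or equal to $b/(1+b)\le1/2$. So both roots have modulus at most $r$. Evaluating the denominator at $z=1$ gives $\lambda\eta\ge(1-r)^2\ge1/(4T^2)$. The two bounds on $\eta$ yield $T^3=\Omega(\rho\hat\kappa_g^2)$. ∎

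**Proof of the lower bound in Theorem 2.** Implied constants in this proof depend only on $n,K,\gamma$ and $M/L$. Suppose there is a sequence of methods with $\kappa\to\infty$ and $T=o(\kappa^{e_n})$. Put $q=n-1$ and $\omega=\sqrt\kappa/T\le3$. By Lemma 9, after adding roots at zero if necessary,
$$G\triangleq R-1=\frac ND,\qquad D(z)=\prod_{j=1}^q(z-z_j),\qquad |z_j|\le r,$$
where $N$ and $D$ are real polynomials. Order the roots so that $a_j=|1-z_j|$ is nondecreasing. Then $a_1\ge1/(2T)$. Lemma 11 on the circle $|z|=3Z$ and the maximum principle give
$$\varepsilon\triangleq\max_{|z|\le3}|N(z)|\lesssim T/\kappa.$$

*Step 1: the numerator.* Let $x_0=1+\omega/4$. Lemma 10(b) gives $R(x_0)\ge\kappa/(1+\sqrt\kappa/2)^2\ge2$. Therefore
$$N(x_0)\ge D(x_0)\gtrsim\prod_j(a_j+\omega)\ge\omega^q.$$
For $n=3$ this implies $T/\kappa\gtrsim\kappa/T^2$, which contradicts $T=o(\kappa^{2/3})$.

From now on $q\ge3$, and our assumption says $T/\kappa=o(\omega^{q-1})$. By Cauchy's estimate, $|N(x_0)-N(1)|\lesssim\varepsilon\omega=o(\omega^q)$. With $\ell=\varepsilon/N(1)\ge1$, we obtain
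$$N(1)\gtrsim\prod_j(a_j+\omega),\qquad \ell\omega\to0,\qquad N(z)=N(1)\big(1+O(\ell|z-1|)\big)\ \text{ for }|z|\le2. \tag{5}$$

*Step 2: the poles.* We claim that $a_3\gtrsim\omega$. Suppose $a_3\le\omega/4$. Comparing the factors of $D$ at $1+a_3$ and at $x_0$, and using (5), we get
$$R(1+a_3)\ge G(1+a_3)\gtrsim(\omega/a_3)^3G(x_0)\ge\tfrac12(\omega/a_3)^3R(x_0).$$
Lemma 10(b) gives $R(1+a_3)\le(\omega/a_3)^2R(x_0)$, which proves the claim.

Next, $\varepsilon\ge N(1)=(\kappa-1)\prod_ja_j\gtrsim(\kappa/T)\,a_2\,\omega^{q-2}$. Hence $a_2=o(\omega^q)=o(\omega^2)$. In particular $a_2<a_3$, so $\{z_1,z_2\}$ is closed under conjugation.

By (5) we also have $\ell=o(\omega^{q-3}/a_3^{q-2})$. It follows that
$$\ell a_3\to0,\qquad\text{and}\qquad \ell a_3^2/\omega\to0\ \text{ if }q\ge4. \tag{6}$$
Since $\ell\ge1$, this includes $a_3\to0$.

*Step 3: the phase.* Put $\nu_j=1/(1-z_j)$ and
$$E(\theta)=\prod_{j\ge3}\big(1+(e^{i\theta}-1)\nu_j\big),\qquad U=\frac{N(1)}{a_3\cdots a_q}\gtrsim\omega^2.$$
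For $\omega\lesssim\theta\lesssim a_3$ and $j=1,2$, we have $e^{i\theta}-z_j=i\theta(1+O(\theta))$. In this range,
$$G(e^{i\theta})=-\frac{U\,(1+O(\ell\theta))}{\theta^2E(\theta)},\qquad \arg G(e^{i\theta})=-\pi-\arg E(\theta)+O(\ell\theta). \tag{7}$$
Both arguments are continued from the value $0$ at $\theta=0$. The branch in (7) follows from $\arg(e^{i\theta}-z_j)=\theta+\operatorname{Arg}(1-z_je^{-i\theta})$, where the last term lies in $(-\pi/2,\pi/2)$.

The argument of the $j$-th factor of $E$ has derivative
$$\frac12+\frac{1-|z_j|^2}{2|e^{i\theta}-z_j|^2}>0.$$
This equals $\operatorname{Re}\nu_j$ at $\theta=0$, and it is at least $\frac14\operatorname{Re}\nu_j$ for $0\le\theta\le a_3$.

*Step 4: low frequencies.* For $0\le\theta\le a_3$ we have $|G(e^{i\theta})|\gtrsim\omega^2/(a_2+\theta)^2$. So we can choose $\theta_0\asymp\omega$, with $\theta_0\le a_3$, such that $|G(e^{i\theta})|\ge2$ on $[0,\theta_0]$.

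By Lemma 9, $G$ avoids $(-\infty,-1]$, so $\arg G>-\pi$ on this interval. Now (7) gives $\arg E(\theta_0)\lesssim\ell\theta_0$, and therefore
$$0<\operatorname{Re}\nu_j\lesssim\ell\qquad(j\ge3). \tag{8}$$
For $\theta\in[\theta_0/2,\theta_0]$ it also gives
$$R(e^{i\theta})=-X-iX',\qquad X,X'>0,\qquad X'/X\lesssim\ell\theta. \tag{9}$$
If $q=3$, then $z_3$ is real and $\nu_3=1/a_3$. In that case (8) contradicts (6).

*Step 5: resonance.* Let $q\ge4$. By (6) and (8), after exchanging $z_3$ with its conjugate if necessary, $\nu_3=(i+o(1))/a_3$. The corresponding factor of $E$ equals $-1+o(1)$ at $\theta=2a_3$. All factors have increasing arguments, and $\arg E(\theta_0)\to0$. Hence some $\theta_1\in(\theta_0,2a_3]$ satisfies $\arg E(\theta_1)=\pi/4$.

Each factor of $E(\theta_1)$ has modulus at most $3$. By (8), its imaginary part is $O(\ell a_3)$. Thus $|E(\theta_1)|=\sqrt2\operatorname{Im}E(\theta_1)\lesssim\ell a_3$. By (7), $G(e^{i\theta_1})$ has argument $-5\pi/4+o(1)$ and modulus $\gtrsim\omega^2/(\ell a_3^3)$. Consequently,
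$$R(e^{i\theta_1})=Y+iY',\qquad Y'>0,\qquad |Y|/Y'\lesssim1+\ell a_3^3/\omega^2.$$
Take $k=\lceil\theta_1/\theta_0\rceil$ and $\theta=\theta_1/k\in[\theta_0/2,\theta_0]$. Lemma 12 and (9) give
$$1\lesssim\ell a_3+(\ell a_3^2/\omega)^2,$$
which contradicts (6). ∎

## 6. Conclusion

For stationary methods, non-convex local functions have a definite cost. With a fixed number of gossip rounds per gradient, the cost is a power of $\kappa_g$ determined by the memory. With multi-consensus, it is the logarithm that Mudag already pays. Any accelerated algorithm that improves on (1) must therefore lie outside Definition 1.

## Appendix A. Useful Lemmas

The two lemmas below allow us to ignore the first $n$ iterations when constructing counterexamples. We use the notation of Section 5. We also fix a smooth cutoff $\chi$ that equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball.

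**Lemma 13.** Let $w\in J\cup\{1\}$ and $|z_0|>r$. There is a scalar sequence $(u_t)$ whose output $y_t=\sum_{s=1}^th_s(w)u_{t-s}$ satisfies
$$u_t=z_0^t,\qquad y_t=H(w,z_0)z_0^t\qquad\text{for all }t\ge n.$$
The sequence is real if $z_0$ is real.

**Proof.** Write $H(w,1/x)=N(x)/D(x)$ with coprime real polynomials of degree at most $n$. By Lemma 9, $D(1/z_0)\ne0$. Define
$$\sum_tu_tx^t=\frac{D(x)}{D(1/z_0)(1-z_0x)},\qquad\text{so that}\qquad\sum_ty_tx^t=\frac{N(x)}{D(1/z_0)(1-z_0x)}.$$
For a polynomial $Q$ and $t\ge\deg Q$, the coefficient of $x^t$ in $Q(x)/(1-z_0x)$ is $Q(1/z_0)z_0^t$. ∎

**Lemma 14.** Let $\varphi_\pm$ be functions on a Euclidean space whose average is convex and $(\kappa-1)\lambda$-smooth. Assume that the maps $y\mapsto\lambda y+\nabla\varphi_\pm(y)$ have Lipschitz constants less than $M$. Suppose that $(\mathbf u_t,\mathbf y_t)$ satisfies (2) for some $W_w$, and that $u_{\pm,t}=\nabla\varphi_\pm(y_{\pm,t})$ for all $t\ge n$. Then $\mathbf y_t$ converges.

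**Proof.** The numbers $c_t$ are distinct, differ from $1$, and converge to $1$. Hence
$$\Delta=\inf\{|c_t-c_s|:\ t<n,\ s\ne t\}>0.$$
We add one coordinate and write $Y=(c,y)$. For $\Lambda>0$, put $Y_{\pm,t}=(\Lambda c_t,y_{\pm,t})$ and
$$f_\pm(Y)=\frac\lambda2(c-\Lambda)^2+\frac\lambda2\|y\|^2+\varphi_\pm(y)+\sum_{t<n}\chi\Big(\frac{Y-Y_{\pm,t}}{\Lambda\Delta}\Big)\big\langle u_{\pm,t}-\nabla\varphi_\pm(y_{\pm,t}),\,y-y_{\pm,t}\big\rangle.$$
The last sum has Hessian $O(1/\Lambda)$. Since $\mu<\lambda$ and $\kappa\lambda<L$, this problem is admissible for large $\Lambda$.

The $t$-th summand vanishes near $Y_{\pm,s}$ for every $s\ne t$. Therefore
$$\nabla f_\pm(Y_{\pm,t})-\lambda Y_{\pm,t}=(-\lambda\Lambda,\,u_{\pm,t})\qquad\text{for all }t\ge0.$$
By (2) and induction, the method generates exactly the points $Y_{\pm,t}$. They must converge. ∎

## Appendix B. Proofs of the Lemmas in Section 5

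### B.1 Proof of Lemma 9

Take $f_\pm(x)=\frac\lambda2x^2\pm x$ on $W_w$. The minimizer is $0$, and the iterates are $\pm\sum_{s\le t}h_s(w)$. They tend to zero at rate $r$. So $H(w,\cdot)$ has no pole in $|z|>r$, and $H(w,1)=0$.

Next take $f_\pm(x)=\frac{\lambda'}2x^2+x$ with $\lambda'\in[\lambda,\kappa\lambda]$. The increments of the iterates have $z$-transform
$$\frac{H(1,z)}{1-(\lambda'-\lambda)H(1,z)}.$$
This function has no pole in $|z|>r$ and equals $-1/\lambda'$ at $z=1$. The case $\lambda'=\lambda$ shows that $H(1,\cdot)$ has no pole there and that $R(1)=\kappa$. The other cases show that $R$ avoids the values $1-(\kappa-1)\lambda/(\lambda'-\lambda)$, which fill $(-\infty,0]$. Also $R(\infty)=1$, because $H$ is strictly proper.

Finally, write $H=N/D$ with $D(w,z)=\det(zI-A(w)-\lambda B(w)C)$ and $N$ polynomial. We have $N(w,1)=0$ on $J$, and hence $N(1,1)=0$. Since $H(1,1)\ne0$, we also have $D(1,1)=0$. So a factor $z-1$ cancels in $H(1,\cdot)$. ∎

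### B.2 Proof of Lemma 10

By Lemma 9, $\psi=\sqrt R$ is analytic with positive real part on $|z|>r$, including at infinity. Thus
$$\Phi(v)=\frac{\psi(r/v)-1}{\psi(r/v)+1}$$
maps the unit disc into itself and is real on the real axis. The Schwarz–Pick lemma gives
$$\frac{\psi(x)}{\psi(x')}\le\frac{(x+r)(x'-r)}{(x-r)(x'+r)}\qquad(x'\ge x>r).$$
This implies (b). Taking $x=1$ and $x'\to\infty$ gives $\sqrt\kappa\le\frac{1+r}{1-r}\le1+2T$, which implies (a).

For (c), we have $|\Phi|=|R-1|/|\psi+1|^2\le\varepsilon$ on $|v|=r^2/Z$. The three-circles theorem gives
$$\frac{\log(1/\varepsilon)}{2+T\log Z}\le-\log\Phi(r)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le\frac2{\sqrt\kappa-1}.$$
Since $\log(1/\varepsilon)\ge1$, we get $T\log Z\ge\frac12(\sqrt\kappa-5)\log(1/\varepsilon)$. Now use $\sqrt\kappa\ge10$. ∎

### B.3 Proof of Lemma 11

Put $\zeta=1/r$. Suppose that $|H(w,z)|>S$ for some $w\in J$ and $|z|=\zeta$. We construct a divergent trajectory in $\mathbb R\times\mathbb C$.

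Lemma 10 gives $R(\zeta)\ge\kappa r^2/(1+r)^2\ge\kappa/6$. Hence $|H(1,\zeta)|\ge1/(14\mu)$. For a number $v_0>0$ to be chosen, define
$$x_t=\zeta^t,\quad e_t=\frac{x_t}{H(1,\zeta)},\quad v_t=v_0z^t,\quad a_t=\frac{v_t}{H(w,z)},\quad b_t=\frac{e_t}{\overline{v_t}},\quad d_t=\frac{x_t}{4T},$$
and
$$\Psi(x,v)=\sum_{t\ge0}\chi\Big(\frac{(x-x_t,\,v)}{d_t}\Big)\operatorname{Re}\Big(\overline v\,\big(a_t+b_t(x-x_t)\big)\Big).$$
The summands have disjoint supports, because $x_{t+1}-x_t\ge x_t/T>d_t+d_{t+1}$. By scaling, there is an absolute constant $C_0$ such that
$$\|\nabla^2\Psi\|\le C_0\sup_t\Big(\frac{|a_t|}{d_t}+|b_t|\Big)\le C_0\Big(\frac{4Tv_0}{S}+\frac{14\mu}{v_0}\Big).$$
Choose $v_0=56C_0\mu/M$, $C_1=896C_0^2$ and $c_1=1/(448C_0)$. Then $\|\nabla^2\Psi\|\le M/2$ and $|v_t|\le d_t/2$.

The functions $\varphi_\pm=\pm\Psi$ have average zero and meet the assumptions of Lemma 14. Moreover,
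$$\nabla\varphi_\pm(x_t,\pm v_t)=(e_t,\pm a_t).$$
Apply Lemma 13 at the eigenvalue $1$ for the real coordinate, and at the eigenvalue $w$ for the complex coordinate. This gives a solution of (2) with $y_{\pm,t}=(x_t,\pm v_t)$ and $u_{\pm,t}=(e_t,\pm a_t)$ for $t\ge n$. It diverges, which contradicts Lemma 14.

So $|H(w,z)|\le S$ on $|z|=\zeta$. By the maximum principle, the same bound holds for $|z|\ge\zeta$.

For the second claim we use a Bernstein–Walsh argument. Put $w(v)=\frac{1-\gamma}4(2+v+1/v)$, which maps the unit circle onto $J$. Each $h_s(w(v))v^{Ks}$ is a polynomial in $v$. By Cauchy's estimate it is bounded by $S\zeta^s$ on the unit circle, and hence on the disc. For $|z|>\zeta$, the series
$$\sum_{s\ge1}h_s(w(v))\,v^{Ks}z^{-s}$$
therefore converges uniformly on $|v|\le1$.

On $|v|=1$ its sum is $H(w(v),zv^{-K})$, so it is bounded by $S$ on the whole disc. At $v=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}$ we have $w(v)=1$, which gives $|H(1,Zz)|\le S$. The claim follows from $(\kappa-1)\lambda\le L$ and continuity. ∎

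### B.4 Proof of Lemma 12

Suppose that the inequality fails. Put $L_0=(\kappa-1)\lambda$ and $a=\sqrt{X'/(kY')}$. In $\mathbb C^2=\mathbb R^4$, define
$$u_t=(e^{i\theta t},\,ae^{ik\theta t}),\qquad p_t=-\big(R(e^{i\theta})e^{i\theta t},\ aR(e^{ik\theta})e^{ik\theta t}\big),\qquad y_t=\frac{u_t+p_t}{L_0}.$$
Let $x\in[-\pi,\pi]$ be congruent to $\theta(s-t)$ modulo $2\pi$. Then
$$\langle u_t,p_t-p_s\rangle=X(1-\cos x)+X'\Big(\sin x-\frac{\sin kx}k\Big)-\frac{X'Y}{kY'}(1-\cos kx).$$
We have $1-\cos kx\le k^2(1-\cos x)$ and
$$\Big|\sin x-\frac{\sin kx}{k}\Big|\le\min\Big\{\frac{k^2|x|^3}6,\,2|x|\Big\}\le\frac{kx^2}{\sqrt3}\le3k(1-\cos x).$$
Hence $\langle u_t,p_t-p_s\rangle\ge0$ for all $s$ and $t$.

Let $\mathcal C$ be the closed convex hull of the points $p_s$. The last inequality says that $p_t$ is the projection of $L_0y_t$ onto $\mathcal C$. The function
$$\varphi(y)=\frac{\operatorname{dist}^2(L_0y,\mathcal C)}{2L_0}$$
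is therefore convex and $L_0$-smooth, with $\nabla\varphi(y_t)=u_t$.

Give $\varphi$ to both agents. Since $L_0H(1,\cdot)=1-R$, Lemma 13 provides a solution of (2) that agrees with $(u_t,y_t)$ for $t\ge n$. It does not converge, because $\operatorname{Re}R(e^{i\theta})<0$ forces $R(e^{i\theta})\ne1$ and $e^{i\theta}\ne1$. This contradicts Lemma 14. ∎

## Appendix C. Convergence Analysis of Algorithms 1 and 2

In this appendix $H=H_\mu$. For a number $L'\ge L-\mu$, we write $R=1-L'H(1,\cdot)$.

**Lemma 15.** Let $0<r<1$. Suppose that $H(w,\cdot)$ has no pole in $|z|\ge r$ for $w\in J\cup\{1\}$, that $H(1,1)=-1/\mu$, and that $H(w,1)=0$ on $J$. Let
$$\Pi(z)=1-\sum_{j\ge0}k_jz^{-j},\qquad k_j\ge0,\qquad\sum_jk_jr^{-2j}\le1,$$
and put $g=\operatorname{Re}(\Pi R)$. Assume that, for $|z|=r$ and $w\in J$,
$$\tfrac12\le g\le a,\qquad|\Pi(R-1)|^2\le ag,\qquad|(1-1/z)(R-1)|^2\le\omega^2ag,$$
$$|H(w,z)|\le\min\{S_0,\ S_1|1-1/z|\}.$$
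If
$$2MS_0+4a\omega S_1M^2/L'<1, \tag{10}$$
then $\|\mathbf y_t-\mathbf 1x^*\|=O(r^t)$ on every admissible problem.

**Proof.** We divide Frobenius norms by $\sqrt m$ and let all sequences vanish for $t<0$. Put $\|x\|_N^2=\sum_{t\le N}r^{-2t}\|x_t\|^2$, and let $\langle\cdot,\cdot\rangle_N$ be the associated inner product. The symbol $O(1)$ denotes a term whose norm is bounded uniformly in $N$. By Parseval's identity, a causal filter without poles in $|z|\ge r$ has gain at most its maximum modulus on $|z|=r$.

The function $\varphi(x)=f(x^*+x)-f(x^*)-\frac\mu2\|x\|^2$ is convex and $L'$-smooth, with minimum $0$ at $0$. Put
$$x_t=\bar y_t-x^*,\qquad(\Delta x)_t=x_t-x_{t-1},\qquad u_t=\nabla\varphi(x_t),\qquad\mathbf d_t=\mathbf y_t-\mathbf 1\bar y_t.$$
Let $e_t$ be the average of the local gradients minus $\nabla f(\bar y_t)$. Then $\|e_t\|\le M\|\mathbf d_t\|$.

The map $U(\mathbf y)=\nabla F(\mathbf y)-\mu\mathbf y$ is $2M$-Lipschitz. We split the input of (2) as
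$$U(\mathbf 1x^*)+\big[U(\mathbf 1\bar y_t)-U(\mathbf 1x^*)\big]+\big[U(\mathbf y_t)-U(\mathbf 1\bar y_t)\big].$$
By the conditions at $z=1$, the response to the first term is $\mathbf 1x^*+O(1)$. Projecting (2) onto $\mathbf 1$ and onto its orthogonal complement gives
$$L'x=(1-R)(u+e)+O(1), \tag{11}$$
$$\|\mathbf d\|_N\le2MS_1\|\Delta x\|_N+2MS_0\|\mathbf d\|_N+O(1). \tag{12}$$

Put $p_t=L'x_t-u_t$ and $V_t=L'\varphi(x_t)-\frac12\|u_t\|^2\ge0$. We use the standard inequality (Nesterov, 2018, Theorem 2.1.5)
$$\varphi(x_s)\ge\varphi(x_t)+\langle u_t,x_s-x_t\rangle+\frac{\|u_s-u_t\|^2}{2L'}.$$
It is equivalent to $\langle u_t,p_t-p_s\rangle\ge V_t-V_s$. This also holds for $s<0$, where $p_s=0$ and $V_s=0$. Hence $\langle u_t,(\Pi p)_t\rangle\ge V_t-\sum_jk_jV_{t-j}$. Summing with weights $r^{-2t}$ gives $\langle u,\Pi p\rangle_N\ge0$. By (11),
$$\langle u,\Pi Ru\rangle_N\le|\langle u,\Pi(R-1)e\rangle_N|+O(\|u\|_N).$$

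By causality, we may set $u$ and $e$ to zero after time $N$. The left side then equals $\mathcal E^2$, the mean of $g\|\hat u\|^2$ over $|z|=r$, where $\hat u$ is the $z$-transform of $u$. Since $g\ge1/2$, we have $\|u\|_N\le\sqrt2\,\mathcal E$. The Cauchy–Schwarz inequality now gives $\mathcal E\le\sqrt a\,\|e\|_N+O(1)$. Using (11) again,
$$L'\|\Delta x\|_N\le\omega\sqrt a\,\mathcal E+\omega a\|e\|_N+O(1)\le2a\omega M\|\mathbf d\|_N+O(1).$$
Together with (10) and (12), this bounds $\|\mathbf d\|_N$ uniformly in $N$. It follows in turn that $\|e\|_N$, $\|u\|_N$ and $\|x\|_N$ are bounded. ∎

**Proof of the upper bound in Theorem 5.** Take $L'=1/\eta-\mu$ and $r=\sqrt{1-\alpha}\ge0.96$. Let $\Pi=1-r^2/z$. Formula (4) gives the conditions at $z=1$ and shows that $R=\Pi^{-2}$. On $|z|=r$ we have $\Pi=1-\overline z$, so
$$g=\frac12+\frac{\alpha}{2|\Pi|^2}\le\frac2\alpha,\qquad|\Pi(R-1)|\le\frac3{|\Pi|},\qquad|1-1/z|\le2|\Pi|.$$
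We may therefore take $a=18/\alpha$ and $\omega=2$.

For $w\in J$ and $|z|\ge r$, we have $|1-1/z|\le2.05$ and $|Q(z)|\le3.05$. Since $\rho\le1/10$, the denominator in (4) has modulus at least $0.23$. So there are no poles, and we may take $S_1=14\rho\eta$ and $S_0=29\rho\eta$. The left side of (10) is at most
$$58\rho\alpha^2\hat\kappa_g+2027\rho\alpha^3\hat\kappa_g^2\le\frac{58}{225}+\frac{2027}{3375}<1.$$
Lemma 15 applies, and $r\le e^{-\alpha/2}$. ∎

**Proof of Theorem 4.** Take $r=\sqrt\beta$ and $L'=\mu\,\Xi(\beta)$. With $p=p(w)$, the transfer function of Lodag is
$$H(w,z)=-\frac1{L'}\cdot\frac{1-1/z}{1-p/z}\cdot\Xi(\beta p/z).$$
The conditions at $z=1$ hold. The poles lie among $\beta p$, $(1-\vartheta)\beta p$ and, when $w\in J$, the point $p$. All of these have modulus less than $r$.

In the notation of (3), put $\Lambda=x(1+\tau\sigma)^{-(n-3)}$. For $|x|\le1$ we have $\operatorname{Re}\sigma\ge0$, so every factor of $\Lambda$ has modulus at most $1$. Thus
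$$|\Lambda|\le1,\qquad|\Lambda-1|\le\big(\omega+(n-3)\tau\big)|\sigma|\le|\sigma|/8.$$
At $x=\beta$ we have $\sigma=\kappa_g^{-1/2}$. This gives $\Xi(\beta)\ge\kappa_g(1+2\sigma)(1-\sigma/8)\ge\kappa_g$, so $L'\ge L$.

*The average.* Let $x=\beta/z$ and $\Pi=\sigma/(1+\sigma)$. Its coefficients are $k_j=\omega\beta^j/(1+\omega)^{j+1}$, so $\sum_jk_jr^{-2j}=1$. Since $R=1+\Xi(x)$,
$$\Pi R=1+\frac1\sigma+\frac{1+2\sigma}{1+\sigma}\cdot\frac{\Lambda-1}{\sigma}.$$
The last term has modulus at most $1/4$. On $|z|=r$ we have $x=\overline z$ and $\operatorname{Re}\sigma\ge1/(2\sqrt{\kappa_g})$. Therefore
$$\frac34+\frac1{2\sqrt{\kappa_g}\,|\sigma|^2}\le g\le\frac54+2\sqrt{\kappa_g},$$
$$|\Pi(R-1)|\le\frac2{|\sigma|},\qquad|(1-1/z)(R-1)|\le\frac\omega r\Big(2+\frac1{|\sigma|}\Big).$$
Using $(2+s)^2\le5(1+s^2)$, we see that the assumptions of Lemma 15 on $g$ hold with $a=11\sqrt{\kappa_g}$ and the algorithm's $\omega$.

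*The disagreement.* Let $w\in J$, $|z|=r$ and $x=\beta p/z$. Then $|x|\le1-\delta$ and $|\sigma|\ge\delta/\omega\ge1$. Hence
$$|\Xi(x)|\le3\tau^{3-n}(\omega/\delta)^{n-2}=3\tau\,\Gamma^{-\frac{n-2}{n-1}}.$$
Since $r\ge1-\delta/8$, we have $|z-p|\ge\frac78(1-p)\ge\frac78\delta$ and $|z-1|\le\frac{15}7|z-p|$. So we may take
$$S_0=\frac{7\tau}L\,\Gamma^{-\frac{n-2}{n-1}},\qquad S_1=\frac{4\tau}{\delta L}\,\Gamma^{-\frac{n-2}{n-1}}.$$
The left side of (10) is at most $14\tau\kappa_g^{-1/4}+176\tau^2$, which is less than $1$ because $\tau\le1/24$. Lemma 15 gives the time constant $2\sqrt{\kappa_g}/\omega$, as claimed. ∎

**Proof of the upper bound in Theorem 2.** For $n\ge4$ this is Theorem 4. For $n=3$, note that the preceding proof uses $L\le M$ only through $\Gamma\ge1$ and $\mu\le M$. We may therefore run Lodag with $L$ replaced by the larger value $\mu\hat\kappa_g^{4/3}$. This makes $\Gamma=1$ and gives
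$$T=48\Big(1+\frac1{K^2\gamma}\Big)\hat\kappa_g^{2/3}.\qquad∎$$
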